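# The Cost of Delayed Kernel Updates in Recurrent Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes with recurrent kernels are trained on a marginal likelihood that couples all $N$ sequences. The semi-stochastic method of Al-Shedivat et al. (2017) saves linear solves by reusing one kernel inverse for $\tau$ gradient steps. We determine the worst-case price of this reuse when the kernel derivative is kept current, the base kernel and noise level are fixed, and the learning rates are non-increasing up to a constant factor. On smooth models satisfying a Polyak–Łojasiewicz inequality, with noise-free steps,
$$\Theta\big(N^{1-1/m}/m\big),\qquad m=\min\{\tau,\lceil\log N\rceil\},$$
kernel refreshes are necessary and sufficient to come within a small constant of the optimal loss per point. Thus full-batch descent needs $O(1)$ refreshes, using each inverse twice needs $\Theta(\sqrt N)$, and using it $\log N$ or more times needs $\Theta(N/\log N)$. For $\tau\ge3$, the same lower bound holds for the local convergence rate under predetermined rates that change arbitrarily between refreshes, including with the Gaussian kernel.

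## 1 Introduction

Sequence models used in control and forecasting should report how uncertain they are. The GP-LSTM of Al-Shedivat et al. (2017) does this by placing a Gaussian process (GP) on the last state of a recurrent network. Its training objective is not a sum over sequences, and each exact gradient requires linear algebra with the full kernel matrix.

To reduce this cost, Al-Shedivat et al. compute the factor of the gradient that contains the kernel inverse, and hold it fixed for $\tau$ weight updates. Their Theorem 2 states that the method approaches stationarity under decaying learning rates, but gives no rate. Later work on delayed gradients suggests what the rate should be. On well-conditioned problems a delay of $\tau$ costs a factor of about $\tau$ in steps, so the number of refreshes should not depend on $N$.

In this paper, we show that this improvement is impossible, and we find the rate that holds instead. Freezing the inverse removes a cancellation in the Hessian of the marginal likelihood. The function descended between refreshes can then have negative curvature of order $N$, although the true loss per point has bounded curvature. Learning rates small enough to control this instability make little progress in other directions.

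Our main lower bound uses one dataset and one starting point for each $N$. It holds for every schedule that is non-increasing up to a constant factor, even one chosen with full knowledge of the data. We match it with a global upper bound for noise-free steps on smooth models. We then prove local lower bounds for non-monotone schedules, for constant rates on a given dataset, and for a variant that freezes the gradient at the network output. Throughout, only the network weights are trained, using plain gradient steps.

## 2 Background

**Recurrent kernels.** The data are sequences $\bar x_1,\dots,\bar x_N$ of length $L$, with targets $y\in\mathbb R^N$. A recurrent map with weights $W$ produces embeddings $h_i(W)=\phi_W(\bar x_i)$. For a fixed base kernel $k$ and unit noise variance, the covariance matrix and loss per point are
$$K(W)=I+\big[k(h_i(W),h_j(W))\big]_{ij},\qquad F(W)=\tfrac1N\big(y^\top K^{-1}y+\log\det K\big).$$
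Write $F^*=\inf F$, $\alpha=K^{-1}y$ and $G=K^{-1}-\alpha\alpha^\top$. Then $\nabla F=\frac1N\sum_{ij}G_{ij}\nabla K_{ij}$.

**Delayed kernel updates.** A *refresh* at $V$ computes $G(V)$. It defines the *frozen objective*
$$S_V(W)=\tfrac1N\operatorname{tr}\big(G(V)K(W)\big),\qquad \nabla S_V(V)=\nabla F(V).$$
An *epoch* is a refresh followed by $\tau$ steps:
$$V_k=W_{k\tau},\qquad W_{t+1}=W_t-\lambda_t\nabla S_{V_k}(W_t),\qquad k\tau\le t<(k+1)\tau. \tag{1}$$
We call these steps *exact*. A mini-batch step on a set $\mathcal I$ of $b$ points replaces the gradient in (1) by
$$\tfrac1b\sum_{i,j\in\mathcal I}G_{ij}(V_k)\nabla K_{ij}(W_t). \tag{2}$$
For $\tau=1$, iteration (1) is full-batch gradient descent.

Equations (1) and (2) follow Section 4.1 of Al-Shedivat et al., where $G$ is the precomputed quantity. The estimator displayed in their Appendix C.2 also puts the old time index on the derivative of $K$. Under that reading, an epoch of exact steps is just one full-batch step, and our lower bounds do not concern it. Section 5 treats an intermediate reading.

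**Schedules.** Positive rates are *$\rho$-monotone* if $\lambda_{t'}\le\rho\lambda_t$ whenever $t'\ge t$. Every schedule admitted by the convergence theorems of Al-Shedivat et al. has this property for some $\rho\ge1$. Rates are *$\rho$-level* if they differ by at most a factor $\rho$ within each epoch, with no restriction between epochs.

**Regularity.** Let $\psi_i(W)=k(h_i(W),\cdot)$ be the feature vector of the $i$-th sequence in the Hilbert space of $k$.

**Assumption 1.** The targets satisfy $|y_i|\le C$. Each $\psi_i$ and its first three derivatives are continuous and have norm at most $C$. Also, $\|\nabla^2F\|\le C$.

**Assumption 2** (Polyak, 1963). On the set $\{F\le F(W_0)\}$, we have $\|\nabla F\|^2\ge(F-F^*)/C$.

Logarithms are natural, $N\ge9$, and
$$m=\min\{\tau,\lceil\log N\rceil\},\qquad R=R(N,\tau)=N^{1-1/m}/m .$$

## 3 Related work

Wilson et al. (2016) train deep kernels with full-batch gradients. Al-Shedivat et al. (2017) introduce delayed kernel updates and analyze them asymptotically, following Xu and Yin (2015). We know of no earlier lower bound on the number of refreshes their method needs. Chen et al. (2022) analyze a different mini-batch method, which inverts only the batch's own covariance matrix. Lin et al. (2024) reuse old solutions as warm starts for new linear solves.

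Delaying the *whole* gradient is well understood. Arjevani et al. (2020) prove that the dependence on $\tau$ is linear for noise-free convex quadratics. Stich and Karimireddy (2020) give corresponding upper bounds for general smooth objectives. These bounds do not involve $N$, and they do not apply to (1), where only one factor of the gradient is delayed. Amoh et al. (2026) study staleness in online bilevel optimization, with a lower bound driven by inner-solver error. Our refreshes are exact.

We use two established techniques. Describing several inner steps by a polynomial preconditioner is standard for local-update methods (Charles and Konečný, 2021). The arcsine distribution is the classical extremal distribution for step-size problems, and Altschuler and Parrilo (2024) explain its use in lower bounds. Theorem 3 combines it with a heavy-tailed distribution over the curvature of the frozen objective.

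## 4 Learning with a stale kernel

The entries of $\alpha$ are the training residuals of the posterior mean. Let $\Gamma$ be the Gram matrix of their correlations with the feature derivatives:
$$\Gamma_{jl}=\Big\langle \tfrac1N\sum_i\alpha_i\,\partial_j\psi_i,\ \tfrac1N\sum_i\alpha_i\,\partial_l\psi_i\Big\rangle .$$
Under Assumption 1, Lemma 1 shows that the *frozen curvature* $B=\nabla^2S_V(V)$ satisfies
$$B=-2N\Gamma+O(\sqrt N).$$
In the true Hessian, the response of $K^{-1}$ to the weights cancels the leading term. The frozen objective omits that response, and $\Gamma$ need not vanish even at a minimizer.

### 4.1 Optimization

To first order, an epoch with rate $\lambda$ acts in a direction of frozen curvature $-\mu$ as a gradient step with rate $((1+\lambda\mu)^\tau-1)/\mu$. For $\mu\approx N$, keeping this bounded requires $(1+\lambda N)^\tau=O(N)$. A direction with $\mu\approx0$ then receives a total rate of only $\tau\lambda=O(1/R)$. The following theorems make this calculation global.

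**Theorem 1 (informal).** *There is a model with two weights, satisfying Assumptions 1 and 2 with an absolute constant, on which every $\rho$-monotone schedule leaves a constant gap $F-F^*$ for $R/\rho$ epochs of (1).*

**Theorem 2 (informal).** *Under Assumption 1, a suitable constant rate makes each epoch of (1) decrease $F$ by $\Omega(\|\nabla F\|^2/R)$. If Assumption 2 also holds, $O(R\log(1/\varepsilon))$ refreshes give $F-F^*\le\varepsilon$.*

At a small fixed accuracy, the worst-case number of refreshes therefore has the following order.

| Steps per refresh | $1$ | $2$ | $3$ | fixed $\tau$ | $\tau\ge\log N$ |
|---|---|---|---|---|---|
| Refreshes | $1$ | $N^{1/2}$ | $N^{2/3}$ | $N^{1-1/\tau}$ | $N/\log N$ |

In Theorem 1, large rates push one weight into a saturated region, where it stays. One might hope to do better on models without saturation, or with occasional long steps, as in Chebyshev schedules. Neither improves the worst-case local rate.

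**Theorem 3 (informal).** *Let $\tau\ge3$, and fix a $\rho$-monotone or $\rho$-level schedule in advance. On some analytic one-weight model, conditioned independently of $N$, the local error after $k$ epochs is at least $\frac12e^{-k/R}$ times the initial error. This holds for the Gaussian kernel with exact steps, and in expectation for the cosine kernel with independent random mini-batches. For $\tau=2$, it holds with $R$ replaced by $sN^s$, for any fixed $0<s<1/2$.*

Formal statements and proofs of all theorems are in Appendix C.

### 4.2 Scalability

Al-Shedivat et al. suggest refreshing once per pass, so that $\tau=N/b$, and use structured algebra to make a pass cost $O(N)$. Theorem 1 also holds for mini-batches balanced across the groups in its dataset. For $b\le N/\log N$, it gives $\Omega(N/\log N)$ passes and hence $\Omega(N^2/\log N)$ sequence evaluations. Full-batch descent reaches the same accuracy with $O(N)$ evaluations. Linear cost per pass therefore does not imply linear training time.

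## 5 Further analysis

**The rate on a given dataset.** For long delays, the local rate is determined by $\Gamma$, whose condition number enters the *exponent* of $N$.

**Theorem 4 (informal).** *Consider exact steps under Assumption 1, near a well-conditioned local minimizer at which $\|\Gamma\|$ is bounded below. If $\tau/\log N\to\infty$, the best constant rate has local convergence factor $1-N^{-(1-\nu)+o(1)}$ per epoch. Here $\nu$ is the ratio of the smallest to the largest eigenvalue of $\Gamma$.*

**Freezing at the embeddings.** A natural way to attach a GP layer to an automatic differentiation library is to compute $c_i=\partial(NF)/\partial h_i$ at each refresh, and then use
$$W_{t+1}=W_t-\frac{\lambda_t}{b}\sum_{i\in\mathcal I}\nabla_W\langle c_i,h_i(W_t)\rangle. \tag{3}$$
This freezes more of the gradient than (1). For long delays it has a better worst case, though one that still depends on $N$.

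**Theorem 5 (informal).** *Take the Gaussian kernel, bounded targets, a smooth loss, and embeddings with two bounded derivatives. With $b=N$, method (3) satisfies the conclusions of Theorem 2 with $\sqrt N$ in place of $R$. For even $\tau$ and rates constant within epochs, this order cannot be improved in the local rate.*

## 6 Discussion

We have determined the worst-case number of refreshes for descent with a stale inverse and a current kernel derivative. Delaying only this factor can be polynomially more expensive than delaying the whole gradient.

Theorem 1 concerns the loss, while Theorems 3–5 bound local rates. None contradicts eventual convergence to a stationary point. Our examples use linear recurrent cells rather than a standard LSTM, and their constants are not optimized. We make no claim about the benchmarks of Al-Shedivat et al., which were trained with Adam. Momentum, joint training of the base kernel, and general upper bounds with sampling noise remain open. So does the exact order for $\tau=2$ under non-monotone schedules.

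## Appendix A. Derivatives of the frozen objective

**Lemma 1.** *Under Assumption 1, there is $\beta=\beta(C)\ge1$ such that, for all $V$ and $W$:*

*(a) $\|\nabla^2S_V(W)\|\le\beta N$ and $\|\nabla^3S_V(W)\|\le\beta N$;*

*(b) $\|B+2N\Gamma\|\le\beta\sqrt N$, with both matrices evaluated at $V$;*

*(c) $B\preceq\beta I$;*

*(d) $0\le F\le\beta$ and $\|\nabla F\|\le\beta$.*

**Proof.** Let $\Psi$ have rows $\psi_i$, so that $K=I+\Psi\Psi^\top$. Put $z(W)=\sum_i\alpha_i(V)\psi_i(W)$. Then
$$NS_V(W)=\text{const}+\|K(V)^{-1/2}\Psi(W)\|_F^2-\|z(W)\|^2. \tag{4}$$
The operator $\Psi$ and its first three derivatives in unit directions have Frobenius norm at most $C\sqrt N$. Since $K\succeq I$, the first squared norm in (4) has derivatives of size $O(N)$. Since $\|\alpha\|\le C\sqrt N$, the vector $z$ and its derivatives have norm $O(N)$. This proves (a).

At $W=V$, we have $\|z\|^2=\alpha^\top(K-I)\alpha\le y^\top K^{-1}y\le C^2N$. The Hessian of $\|z\|^2$ there is therefore $2N^2\Gamma+O(N^{3/2})$, which proves (b).

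Let primes denote derivatives along a unit vector $u$. Differentiating $F$ twice gives
$$NF''=N\,u^\top Bu+2\alpha^\top K'K^{-1}K'\alpha-\|K^{-1/2}K'K^{-1/2}\|_F^2 .$$
The middle term is nonnegative. Because $K'=\Psi'\Psi^\top+\Psi\Psi'^\top$ and $\|K^{-1/2}\Psi\|\le1$, the last squared norm is at most $4C^2N$. Hence $u^\top Bu\le C+4C^2$, which proves (c).

Finally, $K\succeq I$ and Hadamard's inequality give $0\le F\le C^2+\log(1+C^2)$. A nonnegative $C$-smooth function satisfies $\|\nabla F\|^2\le2CF$, which proves (d). ∎

**Lemma 2.** *Let $W^*$ be a stationary point with Hessian $H$ and frozen curvature $B$. An epoch of (1) with rates $\lambda_0,\dots,\lambda_{\tau-1}$ fixes $W^*$. Its Jacobian there is $I-p(-B)H$, where $p$ is the polynomial*
$$p(\mu)=\frac{\prod_{t<\tau}(1+\lambda_t\mu)-1}{\mu}.$$

**Proof.** Since $\nabla S_V(V)=\nabla F(V)$, to first order at $W^*$ we have $\nabla S_V(W)=H(V-W^*)+B(W-V)$. The linearized displacement $\Delta_t=W_t-V$ obeys
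$$\Delta_{t+1}=(I-\lambda_tB)\Delta_t-\lambda_tH(V-W^*),\qquad\Delta_0=0.$$
Now use the telescoping identity $\sum_t\lambda_t\prod_{t'>t}(1+\lambda_{t'}\mu)=p(\mu)$. ∎

## Appendix B. Details on the datasets

### B.1 A rotating block

Use the kernel $\cos(h-h')$ on scalar embeddings, which we call angles. Take four groups of $n$ points, with angles $0,\ \pi/2,\ \vartheta,\ \vartheta+\pi/2$ and targets $a,\ 0,\ a',\ 0$.

**Lemma 3.** *For this block,*
$$y^\top K^{-1}y+\log\det K=\text{const}-\frac{2n^2aa'}{1+2n}\cos\vartheta .$$
*If $G$ is frozen at $\vartheta_0$ and $f=n(a+a'e^{\mathrm i\vartheta_0})/(1+2n)$, then*
$$\operatorname{tr}(GK(\vartheta))=\text{const}-\frac{4n^2\cos(\vartheta-\vartheta_0)}{1+2n}-2n^2\operatorname{Re}\Big[\overline{(a-f)}\,(a'e^{\mathrm i\vartheta_0}-f)\,e^{\mathrm i(\vartheta-\vartheta_0)}\Big].$$

**Proof.** The feature vector of an angle $h$ is $e^{\mathrm ih}\in\mathbb C\cong\mathbb R^2$. The first two groups form $n$ copies of an orthonormal basis, and so do the last two. Thus $\Psi^\top\Psi=2nI$, the determinant is constant, and
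$$K^{-1}=I-\Psi\Psi^\top/(1+2n).$$
Together with $\Psi^\top y=n(a+a'e^{\mathrm i\vartheta})$, this gives the first formula.

For the second, $\alpha_i=y_i-\langle f,\psi_i(\vartheta_0)\rangle$, so
$$z(\vartheta)=n(a-f)+n(a'e^{\mathrm i\vartheta_0}-f)e^{\mathrm i(\vartheta-\vartheta_0)}.$$
Also, $\Psi(\vartheta_0)^\top\Psi(\vartheta)$ is $n$ times the sum of the identity and a rotation. Its squared Frobenius norm is $4n^2(1+\cos(\vartheta-\vartheta_0))$. Substitute these expressions in (4). ∎

### B.2 The model with two weights

Let $N=8n$ and $k(h,h')=\prod_{j=1}^3\cos(h_j-h'_j)$ on $\mathbb R^3$. Define the smooth bump $\chi(w)=\exp(1-1/(1-w^2))$ for $|w|<1$, and $\chi(w)=0$ otherwise. Use the cell
$$h^t=A(W)h^{t-1}+x^t,\qquad h^0=0,\qquad L=2.$$
The first row of $A(W)$ is $(\tanh w_1,\ \chi(w_1),\ \chi(w_2/q))$, and its other rows are zero. The absolute constant $q\ge1$ is chosen in Appendix C.1.

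The first coordinate of the embedding is an angle. By choice of inputs, it can be any affine combination of the three entries of that row. We set the other two coordinates to $(0,0)$, $(\pi/2,0)$ or $(0,\pi/2)$, which splits $K$ into three diagonal blocks.

The first is a rotating block with $a=1$, $a'=0$ and $\vartheta=\tanh w_1$. By Lemma 3 it contributes a constant to $F$. Its contribution to $S_V$, up to a constant, is
$$\mu_n\cos(\tanh w_1-\tanh v_1),\qquad \mu_n=\frac1N\Big(\frac{2n^3(n+1)}{(1+2n)^2}-\frac{4n^2}{1+2n}\Big)\sim\frac N{128}.$$

Each of the other two blocks has two groups of $n$ points, with targets $\pm1$ and angles $\pm\chi(w)/\sqrt{2n}$. One block uses $w=w_1$ and the other uses $w=w_2/q$. Put $s_n(w)=2n\sin^2(\chi(w)/\sqrt{2n})\in[0,1]$. The covariance matrix of such a block is affine in $s=s_n(w)$. It has eigenvalue $1+s$ on the target vector, $1+2n-s$ on the constant vector, and $1$ elsewhere. Its unnormalized loss is
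$$\ell_n(s)=\frac{2n}{1+s}+\log(1+s)+\log(1+2n-s).$$
Consequently,
$$F(W)=f_n(w_1)+f_n(w_2/q)+\text{const},\qquad f_n=\ell_n\circ s_n/N .$$
When frozen at $v$, such a block has gradient $g_n(w,v)=\ell_n'(s_n(v))s_n'(w)/N$ with respect to $w$. These formulas give the following for all large $n$.

- The function $f_n$ is even, non-decreasing in $|w|$, and constant for $|w|\ge1$.
- It converges uniformly, with two derivatives, to $f_\infty=1/(4+4\chi^2)$.
- We have $g_n(v,v)=f_n'(v)$, and $g_n(w,v)=0$ for $|w|\ge1$.
- Both $|g_n|$ and $|\partial_wg_n|$ are at most an absolute constant $C_1\ge1$.

The embeddings and the feature map of $k$ have bounded derivatives, so Assumption 1 holds with an absolute constant.

Start at $W_0=(1/2,q/2)$. We have
$$2\big(f_\infty(1/2)-f_\infty(0)\big)<0.09<1/8=f_\infty(1)-f_\infty(0).$$
On the initial sublevel set, $w_1$ and $w_2/q$ therefore lie in a fixed compact subinterval of $(-1,1)$. There $f_\infty'$ vanishes only at $0$, and $f_\infty''(0)=1/4$. Convergence with two derivatives gives $|f_n'(w)|\ge c|w|$ and $f_n(w)-f_n(0)\le C'w^2$ on that subinterval. Hence Assumption 2 also holds with an absolute constant.

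### B.3 Families with one weight

**Lemma 4.** *Fix $\kappa\ge1$, and let $N$ be a sufficiently large multiple of $4$. For every $\eta\in[1/\kappa,1]$ and $\mu\in[1,N]$, there is a one-weight model with $L=2$ and analytic loss such that*
$$F'(0)=0,\qquad F''(0)=\eta,\qquad B(0)=-\mu .$$
*It satisfies Assumption 1 with an absolute constant. The kernel may be either cosine or Gaussian. In the cosine case, every mini-batch gradient (2) vanishes at $W=V=0$.*

**Proof.** In both constructions, write $a=u+v$ and $a'=u-v$.

*Cosine kernel.* Take the rotating block with $N=4n$ and $\vartheta=w$, produced by the cell $h^t=wh^{t-1}+x^t$. Lemma 3 gives
$$F''(0)=\frac{n(u^2-v^2)}{2(1+2n)},\qquad B(0)=\frac n{1+2n}+\frac n2\Big(\frac{u^2}{(1+2n)^2}-v^2\Big).$$
At $w=0$, pairs with equal angles have $K'_{ij}=0$. Pairs with perpendicular angles have $(K^{-1})_{ij}=0$ and $\alpha_i\alpha_j=0$, because $\alpha$ vanishes at angle $\pi/2$. Thus every term of (2) vanishes.

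*Gaussian kernel.* Let $k(h,h')=e^{-|h-h'|^2/2}$ on $\mathbb C$, and use the cell $h^t=e^{\mathrm iw}h^{t-1}+x^t$. Put $N=2n$ and $\theta_j=2\pi j/n$. Take embeddings $e^{\mathrm i\theta_j}$ with targets $\sqrt2a\cos\theta_j$, and embeddings $e^{\mathrm i(\theta_j+w)}$ with targets $\sqrt2a'\cos\theta_j$.

On the circle the kernel is $e^{\cos\theta-1}=\sum_lk_le^{\mathrm il\theta}$, where $0<k_l=k_{-l}=O(2^{-|l|})$ and $\sum_ll^2k_l=1$. The discrete Fourier transform splits $K$ into blocks
$$\begin{pmatrix}d_r&\zeta_r(w)\\ \overline{\zeta_r(w)}&d_r\end{pmatrix},\qquad \zeta_r(w)=n\sum_{l\equiv r\ (\mathrm{mod}\ n)}k_le^{-\mathrm ilw},\qquad d_r=1+\zeta_r(0).$$
The targets have components $\sqrt{n/2}\,(a,a')$ in blocks $r=\pm1$, and no others. Hence
$$F(w)=\frac{d_1(a^2+a'^2)-2aa'\operatorname{Re}\zeta_1(w)}{2(d_1^2-|\zeta_1(w)|^2)}+\frac1N\sum_r\log\big(d_r^2-|\zeta_r(w)|^2\big).$$
Distinct congruent indices satisfy $|l|+|l'|\ge n$. So $|\zeta_r(w)|^2-\zeta_r(0)^2$ and its first two derivatives are exponentially small in $n$, uniformly in $r$ and $w$. The same is true of $\zeta_1(w)-nk_1e^{-\mathrm iw}$. It follows that $F$ is even and that $F''$ is bounded when $u,v$ are. Moreover, $F''(0)$ is affine in $(u^2,v^2)$, with coefficients converging to those of $(u^2-v^2)/2$.

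Put $\zeta=\zeta_1(0)$ and $\tilde\zeta=n\sum_{l\equiv1}l^2k_l\sim nk_1$. At $w=0$, the two components of $\alpha$ in blocks $\pm1$ are $\sqrt{n/2}\,(u/(1+2\zeta)\pm v)$. The off-diagonal entry of the $r$-th inverse block is $-\zeta_r(0)/(1+2\zeta_r(0))\in[-\frac12,0]$. Differentiating the frozen objective twice gives
$$B(0)=\beta_n+\tilde\zeta\Big(\frac{u^2}{(1+2\zeta)^2}-v^2\Big),\qquad 0\le\beta_n\le\tfrac12, \tag{5}$$
where $\beta_n$ does not depend on $u,v$.

*Choosing the targets.* The cosine formula also has the form (5), with $\zeta=n$ and $\tilde\zeta=n/2$. In both cases, $(X,Y)=(u^2,v^2)\mapsto(F''(0),-B(0)/N)$ is affine. It converges to $(c(X-Y),c'Y)$ for absolute constants $c,c'>0$. For large $N$, the required values are therefore attained at a real pair $(X,Y)$, bounded by an absolute constant, with $X>Y$. Equation (5) gives $Y>X/(1+2\zeta)^2>Y/(1+2\zeta)^2$, so $Y>0$. Thus $u$ and $v$ are real and bounded. ∎

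## Appendix C. Convergence results

### C.1 The lower bound

**Theorem 1.** *There are absolute constants $C,c,N_0>0$ such that, for every $N\ge N_0$ divisible by $8$, the model and starting point of Appendix B.2 satisfy Assumptions 1 and 2. For every $\tau\ge2$ and every $\rho$-monotone schedule, iteration (1) satisfies*
$$F(V_k)-F^*\ge c\qquad\text{for all }k\le R/\rho .$$
*The same holds for (2) if every batch contains $b/8$ points from each of the eight groups.*

**Proof.** The frozen objective is a sum of functions of $w_1$ and of $w_2$, so the weights evolve separately. In the first epoch, let $x_t=1/2-w_{1,t}$. Then $x_0=0$ and $x_{t+1}=x_t+\lambda_tD(x_t)$, where, with $w=1/2-x$,
$$D(x)=\mu_n\tanh'(w)\sin\big(\tanh\tfrac12-\tanh w\big)+g_n(w,\tfrac12).$$
For $0\le x\le3/2$, we have $\tanh'\ge0.41$ on $[w,1/2]$, and the argument of the sine lies in $[0.41x,\pi/2]$. The first term is therefore at least $\mu_nx/10$. The second is at least $f_n'(1/2)-C_1x$. For large $N$, there is thus an absolute $c_1\in(0,1]$ with
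$$D(x)\ge c_1(1+Nx),\qquad 0\le x\le3/2. \tag{6}$$
For $x>3/2$, the second term vanishes and the first is nonnegative. Hence $x_t$ is non-decreasing throughout the epoch, whatever the rates.

*Case 1: $x_\tau\ge3/2$.* At the next refresh $w_1\le-1$, where $f_n'=0$. The frozen gradient agrees with the true gradient at a refresh, so $w_1$ never moves again. The gap is at least $f_n(1)-f_n(0)$ at every $k\ge1$.

*Case 2: $x_\tau<3/2$.* Then (6) applies at every step. It gives $x_{t+1}\ge x_t+c_1\lambda_t$ and $1+Nx_{t+1}\ge(1+Nx_t)(1+c_1N\lambda_t)$. Therefore
$$\sum_{t<\tau}\lambda_t\le\frac3{2c_1},\qquad\prod_{t<\tau}(1+c_1N\lambda_t)\le2N .$$
Let $\underline\lambda$ be the smallest rate in this epoch. Since $\tau((2N)^{1/\tau}-1)$ decreases in $\tau$,
$$\tau\underline\lambda\le\frac{m((2N)^{1/m}-1)}{c_1N}\le\frac2{c_1R}.$$
Every later rate is at most $\rho\underline\lambda$. The rates of the first $k\le R/\rho$ epochs thus sum to at most $4/c_1$. A step changes $w_2/q$ by at most $C_1\lambda_t/q^2$. Choose $q^2=16C_1/c_1$. Then $w_2/q$ stays at least $1/4$, and the gap is at least $f_n(1/4)-f_n(0)$.

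Both gaps, and the initial gap, converge to positive constants. This proves the claim for exact steps.

For mini-batches, $\nabla K_{ij}=0$ within a group. Between different groups, $G_{ij}\nabla K_{ij}$ depends only on the two groups. A balanced batch therefore gives exactly $b/N$ times the exact gradient, which only rescales the schedule. ∎

### C.2 The matching upper bound

**Theorem 2.** *Under Assumption 1, there is $C_0=C_0(C)$ such that, for every $\tau\ge1$, iteration (1) with the constant rate*
$$\lambda=\frac{(1+N/m)^{1/\tau}-1}{C_0N}$$
*satisfies*
$$F(V_{k+1})\le F(V_k)-\frac{\|\nabla F(V_k)\|^2}{44\,C_0R}.$$
*Hence, for $0<\varepsilon\le1/2$, some refresh among the first $O(R/\varepsilon^2)$ has gradient norm at most $\varepsilon$. If Assumption 2 also holds, $O(R\log(1/\varepsilon))$ epochs give $F-F^*\le\varepsilon$.*

**Proof.** Take $C_0=8\max\{\beta,C\}$ and $M=C_0N$. Fix a refresh point $V$, and set
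$$g=\nabla F(V),\quad A=I-\lambda B,\quad a=1+\lambda M,\quad P_t=\lambda\sum_{j<t}A^j,\quad p_t=\frac{a^t-1}M .$$
Our choice of $\lambda$ gives
$$\tau\lambda\le p_\tau=\frac1{C_0m},\qquad\tau(1-1/a)\le m. \tag{7}$$
The second inequality is immediate if $\tau=m$. Otherwise it follows from $\tau(1-1/a)\le\tau\log a\le\log N$.

By Lemma 1, $(1-\lambda\beta)I\preceq A\preceq aI$, and $\tau\lambda\beta\le1/2$. So $0\preceq P_t\preceq P_\tau$ and $\|P_t\|\le p_t$ for $t\le\tau$. The quantity $D=g^\top P_\tau g$ satisfies
$$\tfrac12\tau\lambda\|g\|^2\le D\le p_\tau\beta^2,\qquad\|P_tg\|^2\le p_tD .$$
We bound the nonlinear error relative to $D$. Let $\Delta_t$ be the displacement from $V$ after $t$ steps. Taylor's theorem gives
$$\Delta_t=-P_tg+e_t,\qquad e_t=-\lambda\sum_{j<t}A^{t-1-j}r_j,\qquad\|r_j\|\le\tfrac M2\|\Delta_j\|^2 .$$

We claim that $\|\Delta_t\|^2\le4p_tD$ for $t\le\tau$. This holds for $t=0$. Suppose it holds before step $t$. Since $a^{t-1-j}p_j\le p_t/a$, (7) yields
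$$\|e_t\|\le2\lambda MD\sum_{j<t}a^{t-1-j}p_j\le2\tau(1-1/a)\,p_tD\le2m\,p_tD .$$
Also $2m\sqrt{p_tD}\le2mp_\tau\beta\le1$. Therefore $\|e_t\|\le\sqrt{p_tD}$, which completes the induction.

At $t=\tau$ we obtain $|g^\top e_\tau|\le2\beta D/C_0\le D/4$ and $\frac C2\|\Delta_\tau\|^2\le2Cp_\tau D\le D/4$. Smoothness of $F$ gives
$$F(V+\Delta_\tau)\le F(V)-D/2\le F(V)-\tfrac14\tau\lambda\|g\|^2 .$$

It remains to show that $\tau\lambda\ge1/(11C_0R)$. For $N\ge9$, we have $m\le\sqrt N$ and $m\le2\log N$, so $\log(1+N/m)\ge m/4$. If $\tau=m$, then
$$M\tau\lambda\ge m(1-e^{-1/4})(N/m)^{1/m}\ge mN^{1/m}/11 .$$
If $\tau>m$, then $N^{1/m}\le e$, and $M\tau\lambda\ge\log(1+N/m)\ge mN^{1/m}/11$.

The two consequences follow by summing the descent inequality, or by combining it with Assumption 2, and using Lemma 1(d). ∎

### C.3 Non-monotone schedules and random mini-batches

**Theorem 3.** *Fix $\rho\ge1$ and $\kappa=(41\rho)^6$, and let $N$ be a sufficiently large multiple of $4$. Consider either the Gaussian family of Lemma 4 with exact steps, or its cosine family with independent uniform batches of a fixed size $2\le b\le N$. For every $\tau\ge3$, every $k$, and every predetermined $\rho$-monotone or $\rho$-level schedule, some member of the family satisfies*
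$$\lim_{W_0\to0}\frac{\mathbb E|V_k|}{|W_0|}\ge\tfrac12e^{-k/R}.$$
*For $\tau=2$ and any fixed $s\in(0,1/2)$, the same holds with $sN^s$ in place of $R$ and a suitable $\kappa=\kappa(\rho,s)$.*

**Proof.** *Reduction to a product.* For exact steps, Lemma 2 identifies the limit with $|Q|$, where
$$Q=\prod_{j<k}\big(1-\eta\,p_j(\mu)\big)$$
and $p_j$ is the polynomial of epoch $j$.

In the cosine family, every sequence of batches fixes $0$. There are finitely many such sequences, so the limit is $\mathbb E|\partial V_k/\partial W_0|\ge|\mathbb E\,\partial V_k/\partial W_0|$, evaluated at $0$. The diagonal of $K$ is constant, so the mean of (2) is $(b-1)/(N-1)$ times the exact gradient. Each batch is independent of the past. The expected derivative therefore follows the exact linear recursion with rescaled rates. Rescaling preserves both classes of schedules, so it suffices to bound $|Q|$.

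We choose $\eta$ and $\mu$ independently at random and bound $\mathbb E\log|Q|$ from below.

*The distribution of $\eta$.* Let $\xi=1/\eta$ have the arcsine distribution on $[1,\kappa]$. Its logarithmic potential is classical (Saff and Totik, 1997; see also Altschuler and Parrilo, 2024, Fact A.2):
$$\mathbb E\log|\xi-x|=\log\frac{\kappa-1}4+\mathcal G(x),\qquad \mathcal G(x)=\operatorname{arccosh}\max\Big\{1,\frac{|2x-\kappa-1|}{\kappa-1}\Big\}.$$
Here $\gamma:=\mathcal G(0)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le3/\sqrt\kappa$. Concavity gives $\mathcal G(x)\ge(1-x)\gamma$ on $[0,1]$. For $x\ge\kappa$, we have $\mathcal G(x)\ge\log(x/\kappa)$. Hence, for $x\ge0$,
$$\mathbb E\log|1-\eta x|=\mathcal G(x)-\gamma\ge-\gamma\min\{x,1\}+\log_+(x/\kappa). \tag{8}$$

*The distribution of $\mu$.* For $\tau\ge3$, let $\mu=\min\{Z,N\}$, where $\Pr(Z>z)=z^{-(1-1/\tau)}$ for $z\ge1$. Consider one epoch, with polynomial $p$, largest rate $\overline\lambda$ and smallest rate $\underline\lambda$. Put $T^+=\min\{1,\tau\overline\lambda\}$ and $T^-=\min\{1,\tau\underline\lambda\}$. We claim that
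$$\mathbb E\min\{p(\mu),1\}\le5T^+,\qquad\mathbb E\log_+\frac{p(\mu)}\kappa\ge\frac1e\Big(T^-\kappa^{-1/3}-\frac1R\Big). \tag{9}$$

For the first bound we may assume $T=\tau\overline\lambda<1/e$. We have $p(\mu)\le T(1+T\mu/\tau)^{\tau-1}$. If $x\ge eT$ and $p(\mu)>x$, then
$$\frac{T\mu}\tau>(x/T)^{1/(\tau-1)}-1\ge\frac{(x/T)^{1/(\tau-1)}}\tau ,$$
because $1-e^{-1/(\tau-1)}\ge1/\tau$. This event has probability at most $Tx^{-1/\tau}$. Integrating over $x\in[0,1]$ gives $\mathbb E\min\{p(\mu),1\}\le eT+\frac32T\le5T$.

For the second bound, put $l=T^-/m$. Since $(1+x/\tau)^\tau$ increases in $\tau$ for $x\ge0$,
$$p(\mu)\ge\frac{(1+l\mu)^m-1}\mu\ge l^m\mu^{m-1}.$$
For $1\le z<N$, we have $\Pr(\mu>z)\ge e^{-1}z^{-(1-1/m)}$. This is immediate if $m=\tau$, and otherwise follows from $z^{1/m}\le e$. Thus $\Pr(p(\mu)>x)\ge e^{-1}lx^{-1/m}$ for $\kappa\le x<X:=l^mN^{m-1}$. Integration against $dx/x$ gives
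$$\mathbb E\log_+\frac{p(\mu)}\kappa\ge\frac{ml}e\big(\kappa^{-1/m}-X^{-1/m}\big)=\frac1e\Big(T^-\kappa^{-1/m}-\frac1R\Big).$$
If $X\le\kappa$, this holds because its right side is nonpositive. Since $m\ge3$, (9) follows.

*Summing over epochs.* A $\rho$-level schedule has $T_j^+\le\rho T_j^-$, and a $\rho$-monotone one has $T^+_{j+1}\le\rho T_j^-$. In either case $\sum_jT_j^+\le1+\rho\sum_jT_j^-$. By (8) and (9),
$$\mathbb E\log|Q|\ge-5\gamma+\Big(\frac{\kappa^{-1/3}}e-5\gamma\rho\Big)\sum_jT_j^--\frac k{eR}\ge-\log2-\frac kR .$$
Some pair $(\eta,\mu)$ attains at least this mean.

*The case $\tau=2$.* Take instead $\Pr(Z>z)=z^{-s}$. Now $p(\mu)=\lambda_0+\lambda_1+\lambda_0\lambda_1\mu$, and the same two tail integrals give
$$\mathbb E\min\{p(\mu),1\}\le3(T^+)^{2s},\qquad\mathbb E\log_+\frac{p(\mu)}\kappa\ge\frac{(T^-)^{2s}(4\kappa)^{-s}-N^{-s}}s .$$
We also have $\sum_j(T_j^+)^{2s}\le1+\rho\sum_j(T_j^-)^{2s}$. Since $s<1/2$, we can choose $\kappa$ so that $3\gamma\le\log2$ and $3\gamma\rho\le(4\kappa)^{-s}/s$. Summing as before completes the proof. ∎

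### C.4 The rate on a given dataset

**Theorem 4.** *Consider models with $N\to\infty$ that satisfy Assumption 1 with a common $C$. Suppose each has a stationary point at which $H=\nabla^2F\succeq I/C$ and $\|\Gamma\|\ge1/C$. Let $\nu$ be the ratio of the smallest to the largest eigenvalue of $\Gamma$ there. Let $\varrho(\lambda)$ be the spectral radius of the Jacobian of an epoch of (1) with constant rate $\lambda$. If $\tau/\log N\to\infty$, then*
$$\sup_{\lambda>0}\big(1-\varrho(\lambda)\big)=N^{-(1-\nu)+o(1)} .$$

**Proof.** Let $\mu_+$ and $\mu_-$ be the largest and smallest eigenvalues of $-B$. Lemma 1 gives $\mu_+=\Theta(N)$, $\mu_-\ge-\beta$, and
$$\nu':=\max\{\mu_-,0\}/\mu_+=\nu+o(1).$$
The Jacobian is $I-PH$ with $P=p(-B)$, and $PH$ is similar to the symmetric matrix $H^{1/2}PH^{1/2}$.

If $\varrho\le1$, then $0\preceq P\preceq2H^{-1}\preceq2CI$. Hence $(1+\lambda\mu_+)^\tau\le1+2C\mu_+$. Since $\tau/\log N\to\infty$, this gives $\tau\lambda\mu_+\le(1+o(1))\log N$. In particular $\tau\lambda\beta\to0$, and
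$$1-\varrho\le C\,p(\mu_-)\le C\tau\lambda\,e^{\tau\lambda\nu'\mu_+}\le N^{-1+\nu+o(1)} .$$

Conversely, choose $\lambda$ with $p(\mu_+)=1/C$. Then $\tau\lambda\mu_+=(1+o(1))\log N$, and $p$ is positive and increasing on $[-\beta,\mu_+]$. The eigenvalues of $PH$ lie in $[p(\mu_-)/C,1]$, so $1-\varrho\ge p(\mu_-)/C$.

If $\mu_-\le0$, then $\nu'=0$ and $p(\mu_-)\ge\tau\lambda/2=N^{-1+o(1)}$. Otherwise, put $J=(1+\lambda\mu_+)^\tau=1+\mu_+/C$. Concavity gives $1+\lambda\mu_-\ge(1+\lambda\mu_+)^{\nu'}$ and $1-J^{-\nu'}\ge\nu'(1-1/J)$. Therefore
$$p(\mu_-)\ge\frac{J^{\nu'}-1}{\nu'\mu_+}\ge\frac{J^{\nu'}(1-1/J)}{\mu_+}=N^{-1+\nu+o(1)} .\qquad∎$$

### C.5 Freezing at the embeddings

**Theorem 5.** *Let $k(h,h')=e^{-|h-h'|^2/2}$. In place of Assumption 1, suppose that $|y_i|$, $\|\nabla^2F\|$ and the first two derivatives of each $h_i$ are bounded by $C$.*

*(a) For every $\tau$, method (3) with $b=N$ and a suitable constant rate decreases $F$ by at least $c\|\nabla F(V_k)\|^2/\sqrt N$ per epoch, where $c=c(C)>0$.*

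*(b) For every large even $N$, there is such a model with an absolute $C$, one weight, and $L=\lfloor N^{1/4}\rfloor+2$. It has a minimizer at $0$ with $F''(0)\ge1/20$. For every even $\tau$, all batches, and all rates constant within epochs,*
$$\lim_{W_0\to0}|V_k|/|W_0|\ge e^{-k/\sqrt N}.$$

**Proof.** (a) The Gaussian feature map has a derivative of norm one. In the notation of Lemma 1, $\|c_i\|\le2\|(K^{-1}\Psi)_i-\alpha_iz(V)\|$. Hence
$$\sum_i\|c_i\|\le2\sqrt N\big(\|K^{-1}\Psi\|_F+\|\alpha\|\,\|z(V)\|\big)=O(N^{3/2}).$$
The function $\frac1N\sum_i\langle c_i,h_i(W)\rangle$ is therefore $M$-smooth for some $M=\Theta(\sqrt N)$ with $M\ge C$. Its gradient at $V$ is $g=\nabla F(V)$.

Choose $T=\tau\lambda=1/(4M)$. By induction, the gradient after $t$ steps differs from $g$ by at most $((1+\lambda M)^t-1)\|g\|\le\|g\|/3$. The epoch thus moves by $-T(g+e)$ with $\|e\|\le\|g\|/3$. By smoothness, $F$ decreases by at least $\frac23T\|g\|^2-\frac89CT^2\|g\|^2\ge\frac49T\|g\|^2$.

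(b) Let $\omega=\lfloor N^{1/4}\rfloor$, and let half the targets be $+1$ and half $-1$. Feed the cell $h^t=e^{\mathrm iw}h^{t-1}+x^t$ the sequence $y_iN^{-1/2}(\frac12,2,\frac12,0,\dots,0)$ of length $\omega+2$. Then
$$h_i(w)=y_i\,r(w)e^{\mathrm i\omega w}/\sqrt N,\qquad r(w)=2+\cos w,$$
whose first two derivatives are bounded. The kernel does not depend on the common phase. With $s=\frac N2(1-e^{-2r^2/N})$, diagonalizing as in Appendix B.2 gives
$$F=f_N(r):=\frac1{1+s}+\frac{\log(1+s)+\log(1+N-s)}N .$$
On $[1,3]$, $f_N$ converges with two derivatives to $1/(1+r^2)$. So $F''$ is bounded, $0$ is a minimizer, and $\eta=F''(0)=-f_N'(3)\to0.06$.

At a refresh point $v$, all embeddings lie on the line spanned by $e^{\mathrm i\omega v}$. By symmetry, $c_i$ equals $y_ie^{\mathrm i\omega v}$ times a common real number. The chain rule in $r$ determines this number and gives
$$\langle c_i,h_i(w)\rangle=f_N'(r(v))\,r(w)\cos(\omega(w-v))\qquad\text{for every }i .$$
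All batches thus produce the same step. At $v=w=0$ this function has curvature $\tilde B=\eta(1+3\omega^2)$. The proof of Lemma 2 applies with $\tilde B$ in place of $B$. For even $\tau$, the derivative of an epoch is therefore
$$1-\frac\eta{\tilde B}\big(1-(1-\lambda\tilde B)^\tau\big)\ge1-\frac1{1+3\omega^2}\ge e^{-1/(3\omega^2)}\ge e^{-1/\sqrt N}.$$
Multiplying over epochs completes the proof. ∎

## References

M. Al-Shedivat, A. G. Wilson, Y. Saatchi, Z. Hu and E. P. Xing. Learning scalable deep kernels with recurrent structure. *JMLR*, 18, 2017. arXiv:1610.08936.

J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

B. Amoh, G. G. Parker and W. Marrero. IGT-OMD: Implicit gradient transport for decision-focused learning under delayed feedback. arXiv:2605.12693, 2026.

Y. Arjevani, O. Shamir and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020. arXiv:1806.10188.

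Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

H. Chen, L. Zheng, R. Al Kontar and G. Raskutti. Gaussian process inference using mini-batch stochastic gradient descent: Convergence guarantees and empirical benefits. arXiv:2111.10461; journal version in *JMLR*, 2022.

J. A. Lin, S. Padhy, B. Mlodozeniec and J. M. Hernández-Lobato. Warm start marginal likelihood optimisation for iterative Gaussian processes. arXiv:2405.18328, 2024.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3, 1963.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 21, 2020.

A. G. Wilson, Z. Hu, R. Salakhutdinov and E. P. Xing. Deep kernel learning. *AISTATS*, 2016.

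Y. Xu and W. Yin. Block stochastic gradient iteration for convex and nonconvex optimization. *SIAM Journal on Optimization*, 25, 2015.
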